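\documentclass[orivec]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}

\newcommand{\pp}{{\mathrm{p}}}
\newcommand{\po}{{\mathrm{o}}}
\newcommand{\counter}{{\mathrm{c}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\chain}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\stake}{stake}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\out}{out}

\title{Escalation Games on Read-Once Attack--Defense Trees and Zero-Sum Centipede Games Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An attack--defense tree describes an arms race. We study the game in which two players take turns buying actions of the tree until both wish to stop. Actions are deterministic and observed, and the zero-sum payoff is damage plus defense spending minus attack spending. We show that if no action occurs twice, this game is equivalent to a centipede game of linear length: up to an additive constant, the two have the same value for every stake. The centipede game and optimal moves are computed bottom-up with quadratically many arithmetic operations. Solving the game becomes PSPACE-complete if actions may occur twice, or if the players have separate budgets instead. For separate budgets and no repeated actions, we find in polynomial time a player and a strategy with which he wins once his budget is doubled.
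\end{abstract}

\section{Introduction}

Attack trees~\cite{Schneier,MaOo} break the goal of an attacker down into basic actions. Attack--defense trees~\cite{KoMaRaSc} add countermeasures, attacks on those countermeasures, and so on. They were introduced because security develops in rounds: each side responds to what the other has done. Much of their practical appeal comes from bottom-up evaluation, in which a quantity of interest is computed from the leaves to the root~\cite{KoMaSc}.

Kordy, Mauw, Melissen and Schweitzer~\cite{KoMaMeSc} connected these trees with game theory. They proved that, with respect to satisfiability, attack--defense trees are equivalent to two-player binary zero-sum extensive form games, and they asked for an extension to outcomes that represent costs and gains. A play of their game follows a single branch of the tree. This suffices when actions are free. When actions have prices, it omits the behavior that the trees were meant to describe. An attacker who is blocked in one branch turns to another. A defender whose patch is bypassed installs a different one. Earlier purchases remain in place and may become useful again. The resulting game, which we call the \emph{escalation game}, has $2^n$ positions for $n$ actions and as many rounds as the players want.

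Later work has approached this interaction from several sides. Copae, Soltani and Lopuha\"a-Zwakenberg~\cite{CoSoLo} give costs to both players and let each move once, the defender first. Their bottom-up algorithm computes a Pareto front, which can be exponentially large. Attack--defense scenarios have also been translated into stochastic games and analyzed by model checking~\cite{AsNiPa,HeKrKrSt}. These models are richer than ours, and their state spaces are exponential in general. Brihaye, Pinchinat and Terefenko~\cite{BrPiTe} give countermeasures a dynamic semantics in terms of traces, without costs. Tan, Chin and Ling~\cite{TaChLi} obtain an efficient index policy for an attacker who switches between the branches of a stochastic series-parallel attack graph, against a defense that is fixed beforehand. To our knowledge, no exact polynomial-time method was known when both players pay for actions and both keep responding.

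The main result of this paper is such a method for \emph{read-once} trees, in which no action occurs twice. We assume that actions are deterministic, irreversible and observed, and that the game is zero-sum, with payoff equal to damage plus defense spending minus attack spending. Damage may be attached to any node, as in~\cite{LoSt}, and $k$-out-of-$n$ nodes are allowed. We show that a bottom-up attribute gives the exact value of the escalation game, and optimal moves, with quadratically many arithmetic operations. It follows that the game is equivalent to a unique \emph{centipede game} with increasing prices, in which the only decision is whether to pay the next price or to concede. The equivalence remains valid when the tree is placed inside any larger tree that does not share its actions. The unlimited number of rounds is essential, since the same game with one move per player is NP-hard.

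We also determine what happens under two changes of the model. If an action may occur twice, the problem is PSPACE-complete. If the tree is read-once but each player has his own budget, it is again PSPACE-complete. Both statements hold for unit prices. In the second case, the main result still solves the game in polynomial time up to a factor of two in the winner's budget.

Several of our ingredients have precedents. Centipede games go back to Rosenthal~\cite{Rosenthal}, and escalation with sunk costs to Shubik~\cite{Shubik}; their games are not zero-sum. Players also take turns overturning a conclusion in strategic argumentation~\cite{GoMaOl}. Our characterization of the value is a finite counterpart of a theorem of Laraki and Renault~\cite{LaRe}. Summarizing a subproblem by its value as a function of one outside parameter is Whittle's approach to bandit problems~\cite{Whittle}, which is also used in~\cite{TaChLi}. What we add is that one parameter suffices when two opposing players both choose where to continue.

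Section~\ref{sec:prelim} defines the trees and the two kinds of games. Section~\ref{sec:tocent} converts read-once trees into centipede games. Section~\ref{sec:toadt} gives the converse and treats contexts. Budgets and repeated actions are the subject of Section~\ref{sec:budget}. The proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Priced Attack--Defense Trees}

As in~\cite{KoMaMeSc}, there is a proponent $\pp$ and an opponent $\po$, and $-s$ denotes the adversary of player $s$. In explanations we take the proponent to be the attacker. The players have disjoint sets $\B^\pp$ and $\B^\po$ of basic actions. Every action $b$ has a price $\cost(b)\ge 0$, and the price of a set of actions is the sum of their prices. We write trees as terms and evaluate every node from the point of view of the proponent.

\begin{definition}
\emph{Priced attack--defense terms} (ADTerms) are given by
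\[
t ::= b \ \mid\ \Theta_k(t_1,\dots,t_n)\ \mid\ \stake_g(t),
\]
where $b\in\B^\pp\cup\B^\po$, $1\le k\le n$ and $g\ge 0$. We write $\B(t)$ for the set of actions in $t$. The term is \emph{read-once} if none of them occurs more than once.

A \emph{position} is a set $X\subseteq\B(t)$ of deployed actions. The \emph{status} $f_t(X)\in\{0,1\}$ equals $1$ exactly in the following cases:
\begin{itemize}
\item $t=b\in\B^\pp$ and $b\in X$, or $t=b\in\B^\po$ and $b\notin X$;
\item $t=\Theta_k(t_1,\dots,t_n)$ and at least $k$ of the $t_i$ have status $1$;
\item $t=\stake_g(t')$ and $t'$ has status $1$.
\end{itemize}
The proponent is \emph{successful} in $t$ if its status is $1$, and the opponent otherwise. The \emph{score} of $X$ is
\[
S_t(X)=\sum_{\stake_g(t')} g\,f_{t'}(X)\;-\;\cost(X\cap\B^\pp)\;+\;\cost(X\cap\B^\po),
\]
where the sum ranges over the stake nodes of $t$.
\end{definition}

When a position is applied to a subterm, it is restricted to the actions of that subterm. A stake is the damage done when the attacker is successful at a node. An action is paid for once, however often it occurs.

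The connectives of~\cite{KoMaMeSc} are special cases. Player $s$ is successful in a disjunction $\vee^s$ if he is successful in some argument. He is successful in a conjunction $\wedge^s$, or in a countered term $\counter^s(t_1,t_2)$, if he is successful in all arguments. Hence $\vee^\pp$, $\wedge^\po$ and $\counter^\po$ are $\Theta_1$, while $\wedge^\pp$, $\vee^\po$ and $\counter^\pp$ are $\Theta_n$ for $n$ arguments. We use these symbols as abbreviations.

\begin{example}\label{ex:term}
Let $t=\vee^\pp(\counter^\pp(A,D),\counter^\pp(B,E),G)$. The attack $A$ costs $1$ and is countered by the defense $D$, which costs $3$. The attack $B$ costs $2$ and is countered by $E$, which costs $5$. The attack $G$ costs $8$ and cannot be countered. In position $\{A,D,B\}$ the attacker is successful, and the score of $\stake_7(t)$ is $7-3+3=7$.
\end{example}

\subsection{Escalation Games}

An \emph{$s$-extension} of a position $X$ is a position $Y\supseteq X$ with $Y\setminus X\subseteq\B^s$.

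\begin{definition}
In the \emph{escalation game} on $t$, the players alternate. In his turn, player $s$ sees the current position and replaces it by an $s$-extension. If he adds nothing, he \emph{passes}. The game ends after two consecutive passes. The proponent maximizes the score of the final position, and the opponent minimizes it.
\end{definition}

A player may thus buy any number of actions at once, including actions that have no immediate effect. The game lasts at most $2|\B(t)|+2$ turns.

The following theorem shows that it does not matter who starts, and it provides a way to verify a candidate for the value. Its conditions are those of Laraki and Renault~\cite[Theorem~3.3]{LaRe}, who consider limits of discounted games. We include the short proof for our setting.

\begin{theorem}\label{the:value}
For every ADTerm $t$ there is a unique real function $\Phi$ on positions with the following properties.
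\begin{enumerate}
\item[(V1)] $\Phi(Y)\le\Phi(X)$ for every $\pp$-extension $Y$ of $X$, and $\Phi(Y)\ge\Phi(X)$ for every $\po$-extension $Y$ of $X$.
\item[(V2)] Every $X$ has a $\pp$-extension $Y$ with $S_t(Y)\ge\Phi(Y)=\Phi(X)$.
\item[(V3)] Every $X$ has an $\po$-extension $Y$ with $S_t(Y)\le\Phi(Y)=\Phi(X)$.
\end{enumerate}
The game starting in $X$ has value $\Phi(X)$, whoever moves first. By always playing as in (V2), the proponent ensures a score of at least $\Phi(X)$ after each of his turns. Likewise, (V3) ensures a score of at most $\Phi(X)$ after each turn of the opponent.
\end{theorem}

We write $\val(t;X)=\Phi(X)$ and $\val(t)=\val(t;\emptyset)$. The \emph{profile} of $t$ is the function
\[
P_t(v)=\val(\stake_v(t)),\qquad v\ge 0 .
\]

The value has a meaning that requires no assumption on the motives of the attacker. Multiply his prices by an exchange rate $\lambda>0$. Then $\val(t)$ is the least $w$ for which the defender can guarantee
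\[
\text{damage}+\text{defense spending}\ \le\ \lambda\cdot\text{attack spending}+w
\]
after each of his turns. Guarantees of this kind are called resource-competitive~\cite{Bender}.

\subsection{Zero-sum Centipede Games}

In a centipede game there is a stake $v$ and a list of prices. The players alternately either pay the next price to their adversary or concede. A player who finds the list empty has to concede. If the opponent concedes, he also pays $v$ to the proponent.

\begin{definition}
For a player $s$ and prices $c_1,\dots,c_r\ge0$, we denote by $C^s(c_1,\dots,c_r)$ the \emph{centipede game} in which $s$ starts. Its \emph{outcome} for stake $v\ge0$ is given by $\out_v(C^\pp())=0$, $\out_v(C^\po())=v$ and
\begin{align*}
\out_v(C^\pp(c_1,\dots,c_r))&=\max\{0,\ \out_v(C^\po(c_2,\dots,c_r))-c_1\},\\
\out_v(C^\po(c_1,\dots,c_r))&=\min\{v,\ \out_v(C^\pp(c_2,\dots,c_r))+c_1\}.
\end{align*}
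The game is \emph{increasing} if $0<c_1<\dots<c_r$. An ADTerm $t$ and a centipede game $C$ are \emph{equivalent} if $P_t(v)-\out_v(C)$ does not depend on $v$.
\end{definition}

\section{From ADTerms to Centipede Games}
\label{sec:tocent}

We first define a bottom-up attribute whose values are functions of the stake. We then state that it solves the escalation game on read-once terms, and read off the centipede game from its graph.

\begin{definition}\label{def:pi}
For a read-once ADTerm $t$ and a position $X$, we define a function $\pi_t^X\colon[0,\infty)\to\mathbb{R}$. For an action $b$ of price $c$, and for stake nodes,
\begin{align}
\pi_b^X(v)&=\begin{cases}
\max\{0,v-c\} & \text{if } b\in\B^\pp,\ b\notin X,\\
v-c & \text{if } b\in\B^\pp,\ b\in X,\\
\min\{v,c\} & \text{if } b\in\B^\po,\ b\notin X,\\
c & \text{if } b\in\B^\po,\ b\in X,
\end{cases}\label{eq:leaf}\\
\pi^X_{\stake_g(t)}(v)&=\pi_t^X(v+g).\label{eq:stake}
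\end{align}
For $t=\Theta_k(t_1,\dots,t_n)$, let $Z(u)=\sum_{i=1}^n\pi_{t_i}^X(u)-(k-1)u$ and
\[
H(u)=\max_{0\le w\le u}Z(w),\qquad L(u)=\min_{0\le w\le u}\bigl(Z(w)-w\bigr).
\]
Then
\begin{equation}\label{eq:gate}
\pi_t^X(v)=\max_{u\ge0}\ \min\{H(u),\ v+L(u)\}.
\end{equation}
\end{definition}

For the usual connectives, Rule~\eqref{eq:gate} simplifies (see Lemma~\ref{lem:shape}) to
\begin{align}
\pi_t^X(v)&=\min_{0\le u\le v}\Bigl(v-u+\sum_i\pi^X_{t_i}(u)\Bigr) &&\text{if } k=1,\label{eq:or}\\
\pi_t^X(v)&=\max_{0\le u\le v}\Bigl(\sum_i\pi^X_{t_i}(u)-(n-1)u\Bigr) &&\text{if } k=n.\label{eq:and}
\end{align}
Rule~\eqref{eq:or} describes a simple plan for a defender who has to hold all of several branches. He writes off the part $v-u$ of the stake, and defends each branch as if it were a separate game with stake $u$. Rule~\eqref{eq:and} describes the same plan for an attacker who needs all branches.

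The next theorem says that the attribute is exact. In particular, neither player gains anything by coordinating the branches more cleverly.

\begin{theorem}\label{the:main}
Let $t$ be a read-once ADTerm. For every position $X$ and every $v\ge0$, we have $\val(\stake_v(t);X)=\pi_t^X(v)$.
\end{theorem}

This does not follow by applying backward induction to the subterms one at a time. The worth of being successful in a subterm depends on the rest of the tree, and it changes during the play. The proof therefore finds a single purchase that is optimal for all stakes above a critical one (Lemma~\ref{lem:key}). At a node $\Theta_k$, the proponent fights for the $k$ children whose critical stakes are smallest.

The function $\pi_t^X$ is piecewise linear with slopes $0$ and $1$. For $X=\emptyset$, its breakpoints are the prices of the centipede game we are looking for.

\begin{corollary}\label{cor:cent}
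Every read-once ADTerm $t$ is equivalent to exactly one increasing centipede game, which has at most $|\B(t)|$ prices. If $t$ has $N$ nodes, then this game, the value of a given position, and moves as in (V2) and (V3) can be computed with $O(N^2)$ arithmetic operations and comparisons. For rational prices and stakes, all numbers involved have polynomial size.
\end{corollary}

\begin{example}
In Example~\ref{ex:term}, the profiles of the three branches have slope $1$ on $[1,3]$, $[2,5]$ and $[8,\infty)$, respectively, and slope $0$ elsewhere. By Rule~\eqref{eq:or}, $P_t$ has slope $1$ on $[1,6]$ and $[8,\infty)$. So $t$ is equivalent to $C^\pp(1,6,8)$. For a stake between $5$ and $6$, the defender should concede as soon as $A$ is deployed, although each of his defenses costs less than the stake.
\end{example}

\begin{remark}\label{rem:np}
Suppose that the game ends after one move of $\po$ followed by one move of $\pp$. Given positive integers $w_1,\dots,w_n$ and $q$, consider the read-once term
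\[
\stake_{2q}\bigl(\vee^\po(\counter^\po(d_1,a_1),\dots,\counter^\po(d_n,a_n))\bigr),
\]
where $d_i\in\B^\po$ costs $w_i$ and $a_i\in\B^\pp$ costs $2w_i$. If the opponent spends $w$, the best reply yields $w+\max\{0,2q-2w\}=q+|w-q|$. The value is therefore $q$ exactly when some of the $w_i$ sum to $q$. Hence the two-move game is NP-hard to solve, while the unrestricted game is easy.
\end{remark}

\section{From Centipede Games to ADTerms}
\label{sec:toadt}

In the other direction, a centipede game becomes a term in which each action counters the previous one. We show that this preserves outcomes, and then that the profile captures everything that a surrounding tree can observe.

\begin{definition}\label{def:chain}
The \emph{chain} $\chain{c_1,\dots,c_r}^s$ is the following read-once ADTerm. For $r=0$ it is a fresh action of player $-s$ with price $0$. For $r=1$ it is a fresh action of player $s$ with price $c_1$. For $r\ge2$,
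\[
\chain{c_1,\dots,c_r}^s=\counter^s\bigl(\chain{c_1}^s,\chain{c_2,\dots,c_r}^{-s}\bigr).
\]
\end{definition}

\begin{theorem}\label{the:chain}
Let $c_1,\dots,c_r\ge 0$ and $t=\chain{c_1,\dots,c_r}^s$. Then $P_t(v)=\out_v(C^s(c_1,\dots,c_r))$ for all $v\ge0$.
\end{theorem}

A \emph{context} $K$ is an ADTerm with one hole, and $K[t]$ is the result of filling the hole with $t$. A context may contain stakes and repeated actions. We require only that it shares no action with the terms placed in its hole.

\begin{theorem}\label{the:context}
Let $t$ and $t'$ be read-once ADTerms and let $\gamma\in\mathbb{R}$. Then $P_t(v)\ge P_{t'}(v)+\gamma$ for all $v\ge0$ if and only if $\val(K[t])\ge\val(K[t'])+\gamma$ for all contexts $K$.
\end{theorem}

Together with the previous section, this gives two normal forms. Call a term \emph{flat} if it is a disjunction $\vee^\pp$ of terms $a$ and $\counter^\pp(a,d)$, with distinct actions $a\in\B^\pp$ and $d\in\B^\po$.

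\begin{corollary}\label{cor:normal}
For every read-once ADTerm $t$ there are a chain $t_1$ and a flat term $t_2$, each with at most $|\B(t)|+1$ actions, such that for all contexts $K$,
\[
\val(K[t])=\val(K[t_1])+\val(t)=\val(K[t_2])+\val(t).
\]
\end{corollary}

\section{Budgets and Repeated Actions}
\label{sec:budget}

The score sets off the spending of one player against that of the other. We now consider players who only want to be successful, and who each have a fixed amount to spend.

\begin{definition}
Let $t$ be an ADTerm with integer prices and no stakes, and let $d^\pp,d^\po\ge0$ be integers. The \emph{budget game} is played like the escalation game, except that the actions deployed by player $s$ may cost at most $d^s$ in total. The winner is the player who is successful in $t$ at the end.
\end{definition}

The escalation game can be used as a linear relaxation of the budget game. Relaxations of this type are known to give pseudoapproximations for network interdiction~\cite{Burch}. Here the relaxation yields a strategy for the entire interaction.

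\begin{theorem}\label{the:double}
Given a budget game on a read-once ADTerm, one can find in polynomial time a player $s$ who wins when $d^s$ is replaced by $2d^s$ and $d^{-s}$ is unchanged. The moves of a winning strategy can be computed in polynomial time.
\end{theorem}

Some slack is unavoidable unless $\mathrm{P}=\mathrm{PSPACE}$. The subterms of a read-once term share no actions, but the remaining budgets can carry information from one subterm to another.

\begin{theorem}\label{the:budgethard}
Deciding whether the proponent wins a budget game is PSPACE-complete, even for read-once ADTerms in which all prices are $1$.
\end{theorem}

Under the same assumption on complexity classes, the algorithm of Corollary~\ref{cor:cent} cannot be extended to repeated actions.

\begin{theorem}\label{the:twicehard}
Deciding whether $\val(t)>0$ is PSPACE-complete, even if every action occurs at most twice in $t$, all prices are $1$, and the only stake is at the root.
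\end{theorem}

Both reductions use only the connectives of~\cite{KoMaMeSc}, and both work for either choice of the starting player.

\section{Conclusion}

For read-once attack--defense trees with deterministic, observed actions and a zero-sum score, we showed that the whole arms race reduces to one increasing list of prices. This list can be computed bottom-up, and together with one additive constant it determines the effect of the tree on the value of every context. This extends the equivalence of~\cite{KoMaMeSc} from satisfiability to costs and gains, for players who are free to move between branches. The tree remains the natural description of a system, while the centipede game shows at which stakes it pays to keep fighting.

The equivalence concerns the value of the score. It does not preserve what each player spends, and with separate budgets the game is PSPACE-complete, although it can be solved up to a factor of two.

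It remains open whether this factor can be lowered to $1+\varepsilon$ for every fixed $\varepsilon>0$. We have also not treated actions that may fail, hidden purchases, or the non-zero-sum game in which each player counts only his own costs.

\appendix
\section{Appendix: proofs}

\begin{proof}[Theorem~\ref{the:value}]
We construct $\Phi$ by induction on the number of undeployed actions. Put
\[
\underline{\Phi}(X)=\max_{a}\Phi(X\cup\{a\}),\qquad
\overline{\Phi}(X)=\min_{d}\Phi(X\cup\{d\}),
\]
where $a$ and $d$ range over the undeployed actions of $\pp$ and $\po$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. By (V1) for larger positions,
\[
\Phi(X\cup\{a\})\le\Phi(X\cup\{a,d\})\le\Phi(X\cup\{d\}),
\]
so $\underline{\Phi}(X)\le\overline{\Phi}(X)$. Let $\Phi(X)$ be the point between these two bounds that is nearest to $S_t(X)$. Then (V1) holds at $X$. If $S_t(X)\ge\Phi(X)$, then (V2) holds with $Y=X$. Otherwise $\Phi(X)=\Phi(X\cup\{a\})$ for some $a$, and we use the extension that (V2) provides for $X\cup\{a\}$. Property (V3) is symmetric.

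Now let $\Phi$ be any function with the three properties, and let the proponent follow (V2) from the starting position $X$. His moves preserve $\Phi$, and those of the opponent do not decrease it. So the score after each of his turns is at least $\Phi(X)$. One of the two final passes is his, so this bound holds for the final position. Symmetrically, the opponent can keep the score at most $\Phi(X)$. Hence $\Phi(X)$ is the value, which also proves uniqueness.
\qed
\end{proof}

Three lemmas prepare the proof of Theorem~\ref{the:main}. In all of them, $t$ is read-once. At a node $\Theta_k$ we use $Z$, $H$ and $L$ from Definition~\ref{def:pi}, and we put $\Delta=H-L$.

\begin{lemma}\label{lem:shape}
Let $\pi=\pi_t^X$.
\begin{enumerate}
\item[(i)] The function $\pi$ is continuous and piecewise linear, with slopes in $\{0,1\}$ and at most $|\B(t)|$ breakpoints.
\item[(ii)] If $t=\Theta_k(t_1,\dots,t_n)$, then $\Delta$ is nondecreasing and maps $[0,\infty)$ onto itself, and $\pi(\Delta(u))=H(u)$ for all $u$. In particular, $\pi(0)=Z(0)$. Moreover, Rules~\eqref{eq:or} and~\eqref{eq:and} hold.
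\item[(iii)] We have $\pi_t^Y\le\pi$ for $\pp$-extensions $Y$ of $X$, and $\pi_t^Y\ge\pi$ for $\po$-extensions.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction on $t$. Actions and stake nodes are immediate. At a node $\Theta_k$, the function $Z$ is continuous and piecewise linear, with integer slopes and at most $|\B(t)|$ breakpoints. The functions $H$ and $-L$ are continuous and nondecreasing. We have $\Delta(0)=0$ and $\Delta(u)\ge Z(u)-(Z(u)-u)=u$, so $\Delta$ is onto. If $v=\Delta(u)$, the two arguments of the minimum in~\eqref{eq:gate} agree at $u$. The first is nondecreasing and the second nonincreasing, so $u$ attains the maximum and
\[
\pi(v)=H(u)=v+L(u).
\]

Let $I$ be a linear piece of $Z$. If its slope is at most $0$, then $H$ is constant on $I$, so $\pi$ is constant on $\Delta(I)$. If its slope is at least $1$, then $L$ is constant on $I$, so $\pi$ has slope $1$ on $\Delta(I)$. The closed intervals $\Delta(I)$ cover $[0,\infty)$ in order, which gives (i).

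Let again $v=\Delta(u)$, and let $u\le w\le v$. If $k=1$, then $Z$ is nondecreasing, so $Z(w)+v-w\ge Z(u)=\pi(v)$. Hence $\pi(v)=v+L(v)$, which is~\eqref{eq:or}. If $k=n$, then $Z(w)-w$ is nonincreasing, so $Z(w)=w+L(w)\le v+L(u)=\pi(v)$. Hence $\pi(v)=H(v)$, which is~\eqref{eq:and}.

Statement (iii) holds for Rule~\eqref{eq:leaf}, and Rules~\eqref{eq:stake} and~\eqref{eq:gate} are monotone in the functions of the children.
\qed
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\bar t$ arise from $t$ by giving every action to the other player and replacing every $n$-ary $\Theta_k$ by $\Theta_{n-k+1}$. Let $G$ be the sum of the stakes in $t$. Then $f_{\bar t}=1-f_t$, $S_{\bar t}=G-S_t$ and $\pi^X_{\bar t}(v)=G+v-\pi_t^X(v)$.
\end{lemma}

\begin{proof}
The first identity follows by induction and implies the second. The third is checked directly for Rules~\eqref{eq:leaf} and~\eqref{eq:stake}. At a node $\Theta_k$, the induction hypothesis gives
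\[
\bar Z(u)=G+nu-\sum_i\pi^X_{t_i}(u)-(n-k)u=G+u-Z(u).
\]
So $\bar H=G-L$, $\bar L=G-H$ and $\bar\Delta=\Delta$. For $v=\Delta(u)$, Lemma~\ref{lem:shape} yields $\pi^X_{\bar t}(v)=G-L(u)=G+v-\pi_t^X(v)$.
\qed
\end{proof}

For $\pi=\pi_t^X$, the \emph{critical stakes} of the proponent and the opponent are
\[
\alpha=\sup\{v:\pi(v)=\pi(0)\},\qquad \delta=\sup\{v:\pi(v)=\pi(0)+v\}.
\]
They may be infinite. By Lemma~\ref{lem:shape}, $\pi$ is constant up to $\alpha$ and has slope $1$ up to $\delta$.

\begin{lemma}\label{lem:key}
Let $\pi=\pi_t^X$ have critical stakes $\alpha$ and $\delta$.
\begin{enumerate}
\item[(a)] $X$ has a $\pp$-extension $Y$ with $\pi_t^Y=\pi$ and $S_t(Y)\ge\pi(0)$.
\item[(b)] If $\alpha<\infty$, then $X$ has a $\pp$-extension $Y$ with $f_t(Y)=1$, $S_t(Y)\ge\pi(0)-\alpha$, and $\pi_t^Y=\pi$ on $[\alpha,\infty)$.
\item[(c)] $X$ has an $\po$-extension $Y$ with $\pi_t^Y=\pi$ and $S_t(Y)\le\pi(0)$.
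\item[(d)] If $\delta<\infty$, then $X$ has an $\po$-extension $Y$ with $f_t(Y)=0$, $S_t(Y)\le\pi(0)+\delta$, and $\pi_t^Y=\pi$ on $[\delta,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, statements (c) and (d) are (a) and (b) for $\bar t$. We prove (a) and (b) together by induction on $t$.

\emph{Actions.} If $t$ is an undeployed action of $\pp$, then $\alpha$ is its price. We take $Y=X$ in (a) and deploy the action in (b). In the other three cases $S_t(X)=\pi(0)$, and either $f_t(X)=1$ or $\alpha=\infty$. So $Y=X$ suffices.

\emph{Stake nodes.} Let $t=\stake_g(t')$, and let $\pi'$ and $\alpha'$ belong to $t'$. We have $S_t=S_{t'}+gf_{t'}$. If $\alpha'\ge g$, then $\pi(0)=\pi'(0)$ and $\alpha=\alpha'-g$, and the extensions for $t'$ also work for $t$. If $\alpha'<g$, take $Y$ from (b) for $t'$. Then $f_t(Y)=1$ and $\pi_t^Y=\pi$. Since the slopes of $\pi'$ are at most $1$,
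\[
S_t(Y)\ge\pi'(0)-\alpha'+g=\pi'(\alpha')+(g-\alpha')\ge\pi'(g)=\pi(0).
\]
This $Y$ satisfies both (a) and (b).

\emph{Threshold nodes.} Let $t=\Theta_k(t_1,\dots,t_n)$, and let $\pi_i$ and $\alpha_i$ belong to $t_i$. The children have disjoint sets of actions. So their extensions can be chosen independently, and $S_t=\sum_iS_{t_i}$. Since $\pi(0)=Z(0)=\sum_i\pi_i(0)$, we obtain (a) by applying (a) to every child.

For (b), number the children so that $\alpha_1\le\dots\le\alpha_n$, and put $a=\alpha_k$. Up to $a$, the functions $\pi_k,\dots,\pi_n$ are constant, so $Z$ is nonincreasing there. If $a$ were infinite, $H$ and hence $\pi$ would be constant, contrary to $\alpha<\infty$. Thus $a$ is finite, $H(a)=Z(0)$, and
\[
L(a)=Z(a)-a\le Z(0)+\sum_{i\le k}(a-\alpha_i)-ka=Z(0)-\sum_{i\le k}\alpha_i .
\]
Because $\pi(\Delta(a))=H(a)=\pi(0)$, it follows that
\begin{equation}\label{eq:alpha}
\alpha\ \ge\ \Delta(a)\ \ge\ \sum_{i\le k}\alpha_i .
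\end{equation}
Let $Y$ be obtained by applying (b) to $t_1,\dots,t_k$ and (a) to the other children. Then $f_t(Y)=1$, and~\eqref{eq:alpha} gives
\[
S_t(Y)\ge\sum_{i=1}^n\pi_i(0)-\sum_{i\le k}\alpha_i\ge\pi(0)-\alpha .
\]

It remains to compare $\pi_t^Y$ with $\pi$. Write $Z^Y$, $H^Y$, $L^Y$ and $\Delta^Y$ for the functions in position $Y$. We have $Z^Y\le Z$ by Lemma~\ref{lem:shape}(iii), and $Z^Y=Z$ on $[a,\infty)$ by the choice of $Y$. On $[0,a]$ the function
\[
Z^Y(u)-u=\sum_{i\le k}\bigl(\pi_{t_i}^Y(u)-u\bigr)+\sum_{i>k}\pi_i(u)
\]
is nonincreasing, since the first sum is nonincreasing and the second is constant. Hence $L^Y(a)=Z(a)-a=L(a)$, and therefore $L^Y=L$ on $[a,\infty)$.

Now let $v>\alpha$ and choose $u$ with $\Delta(u)=v$. Then $H(u)=\pi(v)>\pi(0)=H(a)$. So $u>a$, and the maximum defining $H(u)$ is attained in $(a,u]$, where $Z^Y=Z$. Together with $Z^Y\le Z$ this gives $H^Y(u)=H(u)$. Thus $\Delta^Y(u)=v$ and $\pi_t^Y(v)=H(u)=\pi(v)$. Equality at $v=\alpha$ follows by continuity.
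\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:main}]
For a read-once term $t$, the function $\Phi(X)=\pi_t^X(0)$ satisfies (V1) by Lemma~\ref{lem:shape}(iii). It satisfies (V2) and (V3) by Lemma~\ref{lem:key}(a) and~(c). So $\val(t;X)=\pi_t^X(0)$ by Theorem~\ref{the:value}. We apply this to the read-once term $\stake_v(t)$ and use Rule~\eqref{eq:stake}.
\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:cent}]
Consider an increasing centipede game $C^s(c_1,\dots,c_r)$. We claim that its outcome vanishes at $v=0$, has exactly the breakpoints $c_1,\dots,c_r$, and has slopes that alternate between $0$ and $1$, starting with $0$ if and only if $s=\pp$. This is clear for $r=0$. For $r\ge1$, let $\rho$ be the outcome of the game after the first payment, and put $c_2=\infty$ if $r=1$. If $s=\pp$, then by induction $\rho(v)=v$ up to $c_2$. So the outcome is $0$ up to $c_1$ and $\rho-c_1$ afterwards. If $s=\po$, then $\rho$ vanishes up to $c_2$. So the outcome is $v$ up to $c_1$ and $\rho+c_1$ afterwards. This proves the claim.

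By Theorem~\ref{the:main} and Lemma~\ref{lem:shape}(i), the function $P_t-P_t(0)$ has this form, with at most $|\B(t)|$ breakpoints. It is therefore the outcome of exactly one increasing centipede game.

We represent each function by its value at $0$, its first slope and its sorted breakpoints. A stake node takes $O(N)$ operations. At an $n$-ary node we merge the lists of the children and evaluate $Z$, $H$ and $L$ at the breakpoints in one scan, using $O(nN)$ operations. The proof of Lemma~\ref{lem:shape} then gives the pieces of $\pi$. The arities sum to less than $N$, so the total is $O(N^2)$. The proof of Lemma~\ref{lem:key} constructs the moves from the critical stakes of the subterms, within the same bound.

After scaling, we may assume that prices and stakes are integers. By induction, so are all breakpoints and all function values at $0$ and at breakpoints. By Theorem~\ref{the:main}, every piece of $\pi_t^X$ lies on one of the lines $v\mapsto S_t(Y)+vf_t(Y)$. So $\pi_t^X(0)$ is a score, and every breakpoint is a difference of two scores. The same holds for all subterms, which bounds the size of the numbers.
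\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:chain}]
We use Theorem~\ref{the:main} and induction on $r$. For $r\le1$ the claim is Rule~\eqref{eq:leaf}. For $r\ge2$, let $\rho$ be the profile of $\chain{c_2,\dots,c_r}^{-s}$. It has slopes in $\{0,1\}$, and $\rho(0)=0$ because it is the outcome of a centipede game.

If $s=\pp$, Rule~\eqref{eq:and} maximizes $\max\{0,u-c_1\}+\rho(u)-u$ over $u\le v$. This expression is $0$ at $u=0$ and at most $0$ on $[0,c_1]$. After $c_1$ it equals the nondecreasing function $\rho(u)-c_1$. Hence $P_t(v)=\max\{0,\rho(v)-c_1\}$.

If $s=\po$, Rule~\eqref{eq:or} minimizes $v-u+\min\{u,c_1\}+\rho(u)$ over $u\le v$. This expression is $v$ at $u=0$ and at least $v$ on $[0,c_1]$. After $c_1$ it is nonincreasing. Hence $P_t(v)=\min\{v,\rho(v)+c_1\}$. These are the recursions that define the outcome.
\qed
\end{proof}

The next lemma turns a comparison of attributes into a comparison of scores and statuses.

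\begin{lemma}\label{lem:match}
Let $t$ and $t'$ be read-once, and let $\pi_t^X\ge\pi_{t'}^{X'}+\gamma$. Then there are a $\pp$-extension $Y$ of $X$ and an $\po$-extension $Y'$ of $X'$ such that
\[
\pi_t^Y\ge\pi_{t'}^{Y'}+\gamma,\qquad S_t(Y)\ge S_{t'}(Y')+\gamma,\qquad f_t(Y)\ge f_{t'}(Y').
\]
\end{lemma}

\begin{proof}
Put $\pi=\pi_t^X$ and $\pi'=\pi_{t'}^{X'}$. Let $\alpha$ be the proponent's critical stake for $\pi$, and let $\delta$ be the opponent's critical stake for $\pi'$. Up to $\mu=\min\{\alpha,\delta\}$, the hypothesis reads $\pi(0)\ge\pi'(0)+v+\gamma$. So $\mu$ is finite and
\begin{equation}\label{eq:mu}
\pi(0)\ge\pi'(0)+\mu+\gamma .
\end{equation}

If $\mu=\alpha$, apply Lemma~\ref{lem:key}(b) to $t$ and (c) to $t'$. Then $f_t(Y)=1$, and~\eqref{eq:mu} gives the inequality between the scores. The attributes are unchanged for $v\ge\alpha$. For $v<\alpha$,
\[
\pi_t^Y(v)\ge\pi(\alpha)-(\alpha-v)\ge\pi'(0)+v+\gamma\ge\pi'(v)+\gamma .
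\]

If $\mu=\delta$, apply (a) to $t$ and (d) to $t'$. Then $f_{t'}(Y')=0$, and~\eqref{eq:mu} again compares the scores. The attributes are unchanged for $v\ge\delta$. For $v<\delta$ we have $\pi_{t'}^{Y'}(v)+\gamma\le\pi'(\delta)+\gamma\le\pi(0)\le\pi(v)$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:context}]
The contexts that consist of a single stake node give the ``if'' direction. For the other direction, the proponent plays on $K[t]$ while simulating a play on $K[t']$. Let $W$ and $X$ be the parts of the real position in $K$ and in $t$. He keeps an imagined position $X'$ of $t'$, initially empty, and maintains
\[
\pi_t^X\ge\pi_{t'}^{X'}+\gamma
\qquad\text{and}\qquad
\val(K[t'];W\cup X')\ge\val(K[t']).
\]
Both inequalities hold at the start, the first by Theorem~\ref{the:main}. Moves of the opponent preserve them, by Lemma~\ref{lem:shape}(iii) and (V1). In his own turn, the proponent repeats two steps.
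\begin{enumerate}
\item He extends $X$ and $X'$ as in Lemma~\ref{lem:match}. This preserves the first inequality. It preserves the second by (V1), as $X'$ gains only actions of $\po$.
\item He extends $W\cup X'$ as in (V2) for $K[t']$. This preserves the second inequality. It preserves the first by Lemma~\ref{lem:shape}(iii), as $X'$ gains only actions of $\pp$.
\end{enumerate}
He stops when step 2 adds nothing, which happens because there are finitely many actions. His real move consists of the actions added to $W$ and $X$, all of which are his own.

At that moment $S_{K[t']}(W\cup X')\ge\val(K[t'])$, and the conclusions of Lemma~\ref{lem:match} hold for $X$ and $X'$. The score of $K[t]$ has the form $S_t(X)+\Omega(W,f_t(X))$, where $\Omega$ depends only on $K$, and likewise for $t'$. Since stakes are nonnegative, $\Omega$ is nondecreasing in its second argument. So the real score is at least $\val(K[t'])+\gamma$ after each of his turns, and hence at the end.
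\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:normal}]
Note that $P_t(0)=\val(t)$. By Theorem~\ref{the:context}, applied in both directions, it suffices to find terms with profile $P_t-P_t(0)$. Corollary~\ref{cor:cent} and Theorem~\ref{the:chain} provide the chain.

For the flat term, take one disjunct for each maximal interval on which $P_t$ has slope $1$. For $[x,y]$ this is $\chain{x,y}^\pp$, and for $[x,\infty)$ it is $\chain{x}^\pp$. If there is no such interval, take $\chain{0,0}^\pp$. The profiles of the disjuncts sum to $P_t-P_t(0)$. This sum has slopes at most $1$, so the minimum in Rule~\eqref{eq:or} is attained at $u=v$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:double}]
Divide the prices of each player $s$ by $2d^s+1$, and compute $w=\val(\stake_1(t))$ by Corollary~\ref{cor:cent}. The score is $f-x+y$, where $f$ is the status of $t$, and $x$ and $y$ are the scaled expenses of $\pp$ and $\po$. A player who respects his original budget has scaled expenses below $1/2$. Since the original prices are integers, a player with scaled expenses below $1$ respects his doubled budget.

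If $w\ge1/2$, the proponent follows (V2). After each of his turns, $f-x+y\ge1/2$ and $y<1/2$. So $f>x$, which means that $f=1$ and $x<1$.

If $w<1/2$, the opponent follows (V3). After each of his turns, $f-x+y<1/2$ and $x<1/2$. So $f+y<1$, which means that $f=0$ and $y<1$.

In both cases the chosen player is successful after each of his turns and stays within his doubled budget.
\qed
\end{proof}

The last two proofs have a common frame. Both problems are in PSPACE, because plays have linear length. For hardness, we reduce from the truth of quantified Boolean formulas~\cite{StMe} of the form
\[
\exists x_1\forall x_2\cdots\exists x_n\ \ \varphi_1\wedge\dots\wedge\varphi_m ,
\]
where $n$ is odd and the $\varphi_j$ are nonempty clauses. The \emph{owner} $s_i$ of $x_i$ is $\pp$ for odd $i$ and $\po$ for even $i$. Each reduction specifies a term $A_\ell$ for every literal $\ell$, what it means to \emph{assert} $\ell$, and a term $R_{n+1}$. For $i=n,\dots,1$ we then put
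\[
V_i=\vee^{s_i}(A_{x_i},A_{\neg x_i}),\qquad R_i=\counter^{s_i}(V_i,R_{i+1}).
\]
Player $s_i$ is successful in $R_i$ exactly when he is successful in both $V_i$ and $R_{i+1}$. By induction, this has the following consequence.
\begin{quote}
$(*)$ If a player is successful in $R_i$ and in all of his own terms $V_j$ with $j<i$, then he is successful in $R_1$.
\end{quote}

A variable is \emph{set} once its owner has asserted one of its literals. Let $s$ be $\pp$ if the formula is true and $\po$ otherwise. In both reductions, $s$ plays the variables as follows. When he first sees that a variable of $-s$ is set, he records one asserted literal of it as true, and never changes this record. Whenever the first unset variable is his own, he asserts and records the literal prescribed by his winning strategy for the formula. After each of his turns, therefore, either the first unset variable belongs to $-s$, or all variables are set. In the latter case, the recorded assignment satisfies all clauses if $s=\pp$, and falsifies some clause if $s=\po$.

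All prices below are positive integers of polynomial magnitude. To obtain unit prices, replace each action of price $c$ by its owner's conjunction of $c$ actions of price $1$, using the same block at every occurrence. The strategies carry over: $s$ deploys whole blocks, and regards a block of $-s$ as deployed once it is complete. Incomplete blocks only add to the expenses of $-s$.

\begin{proof}[Theorem~\ref{the:budgethard}]
Give the literals distinct numbers $q(\ell)\in\{1,\dots,2n\}$. Put $T=3n^2$ and $F=(n+3)T$, so that $T>2n$. For a literal $\ell$ of $x_i$, let
\[
A_\ell=\chain{T,\ T+q(\ell),\ q(\ell)+1}^{s_i}.
\]
We call these three actions the \emph{assertion}, the \emph{challenge} and the \emph{answer}. A literal is asserted when its assertion is deployed.

With each occurrence of a literal $\ell$ in a clause we associate a \emph{claimant} $h$, a \emph{claimed literal} $\ell^*$, and the number $z=q(\ell^*)$. If $\ell$ is universal, then $h=\pp$ and $\ell^*=\ell$. If $\ell$ is existential, then $h=\po$ and $\ell^*=\neg\ell$. Thus the claimant never owns the variable. Let
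\[
R_{n+1}=\mathop{\vee^\po}_{j\le m}\ \counter^\po\Bigl(\chain{F}^\po,\ \mathop{\vee^\pp}_{\ell\in\varphi_j}\ \Theta_2\bigl(\chain{F}^\pp,\ \chain{T-z,\ 2T-z}^h\bigr)\Bigr).
\]
Here $\Theta_2$ is $\wedge^\pp$ if $h=\pp$, and $\counter^\pp$ if $h=\po$. The actions of price $F$ \emph{select} a clause or a literal. We call the last chain the \emph{dispute}, and its actions the \emph{claim} and the \emph{reply}. All actions are fresh, so $R_1$ is read-once. A player who owns $k$ variables gets the budget $kT+F+2T$. This is less than $2F$, so each player can select at most once.

We show that $s$ can be successful in $R_1$ and within his budget after each of his turns. He plays the variables as described above, and he answers every challenge against a literal that he has asserted. The answers cost at most $n(2n+1)\le T$ in total, and they keep him successful in his own terms $V_j$ for all set variables. As long as some variable is unset, he is successful by $(*)$ and within his budget.

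Suppose that all variables are set. If $s=\po$, he selects a clause that is false under the recorded assignment. He is then successful in $R_{n+1}$ unless $\pp$ has selected a literal of this clause. If $s=\pp$, he is successful in $R_{n+1}$ unless $\po$ has selected a clause, and in that case he selects a true literal of it. So far he is within his budget. It remains to consider the situation in which a clause and one of its literals are selected. The status of $R_{n+1}$ is then that of the corresponding dispute.

Each player has now paid for one assertion per variable of his own and for one selection. All his other purchases, past or future, must fit into a \emph{reserve} of $2T$. The selected literal is true if $s=\pp$ and false if $s=\po$. By the definition of $h$ and $\ell^*$, the claimed literal is therefore recorded as true if and only if $h=s$.

\emph{Case $h=s$.} Player $s$ deploys the claim. While the reply is not deployed, he is successful in $R_{n+1}$ and has used at most $(T-z)+T$ of his reserve. If the reply is deployed, then at most $z<T$ of the reserve of $-s$ is available for other purchases. So at no time can $-s$ pay for a challenge, a second assertion, or the answer for $\ell^*$. In particular, $s$ has paid for no answer. He now challenges $\ell^*$, and has used exactly $(T-z)+(T+z)=2T$ of his reserve. Let $x_i$ be the variable of $\ell^*$. Its only asserted literal is challenged and unanswered, so $s$ is successful in $V_i$ and in $R_i$. In both situations, $(*)$ applies.

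\emph{Case $h=-s$.} Now $\ell^*$ is a literal of a variable of $s$, and $s$ has not asserted it. While the claim is not deployed, $s$ is successful in $R_{n+1}$ at no further cost. If it is deployed, $s$ deploys the reply and is again successful in $R_{n+1}$. At most $T+z$ of the reserve of $-s$ is then available for other purchases. This covers at most one challenge, against a literal with number $q\le z$. Player $s$ has to answer only if he has asserted that literal, and then $q\ne z$. He therefore uses at most $(2T-z)+(q+1)\le2T$ of his reserve, and $(*)$ applies.

Hence $s$ wins. So the proponent wins the budget game on $R_1$ if and only if the formula is true.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:twicehard}]
We may assume that every universal literal occurs in at most one clause. To achieve this, quantify a new existential variable $y'$ after each universal variable $y$, substitute $y'$ for $y$ in the clauses, and add the clauses $y\vee\neg y'$ and $\neg y\vee y'$. Unused variables restore the alternation.

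Put $T=3m$. For a universal literal $\ell$, the term $A_\ell$ is an action of $\po$ with price $T$. For an existential literal, $A_\ell=\wedge^\pp(e_{\ell,1},\dots,e_{\ell,m})$, where each $e_{\ell,j}$ is an action of $\pp$ with price $3$. A literal is asserted when all actions in $A_\ell$ are deployed, which costs $T$. Let
\[
R_{n+1}=\mathop{\vee^\po}_{j\le m}\ \counter^\po\Bigl(k_j,\ \mathop{\vee^\pp}_{\ell\in\varphi_j}E_{\ell,j}\Bigr),\qquad
E_{\ell,j}=\begin{cases}
e_{\ell,j} & \text{if $\ell$ is existential},\\
\counter^\pp(b_{\ell,j},A_{\neg\ell}) & \text{if $\ell$ is universal},
\end{cases}
\]
where $k_j\in\B^\po$ has price $2$ and $b_{\ell,j}\in\B^\pp$ has price $1$. In $t=\stake_{T+1}(R_1)$, every action occurs at most twice. Once all variables are set, $R_1$ and $R_{n+1}$ have the same status by $(*)$, and the recorded assertions contribute $-T$ to the score.

Suppose that the formula is true. The proponent plays the variables as described above. Once all are set, he fixes a true literal $\ell_j$ in every clause $\varphi_j$. He deploys $b_{\ell_j,j}$ whenever $k_j$ is deployed and $\ell_j$ is universal. We bound the score after each of his turns.
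\begin{itemize}
\item If some variable is unset, the status of $R_1$ is $1$ by $(*)$. He has spent at most $T$ more than the opponent, so the score is at least $1$.
\item If all variables are set and the status is $1$, let $J$ be the number of deployed actions $k_j$. The score is at least $(T+1)-T+2J-J\ge1$.
\item If all variables are set and the status is $0$, then some $k_j$ is deployed while $E_{\ell_j,j}$ has status $0$. So $\ell_j$ is universal, and the opponent has bought $A_{\neg\ell_j}$ in addition to $A_{\ell_j}$. As $J\ge1$, the score is at least $-T+2J-J+T\ge1$.
\end{itemize}
Thus $\val(t)\ge1$.

Suppose that the formula is false. The opponent plays the variables as described above, and then deploys $k_j$ for one false clause $\varphi_j$. We bound the score after each of his turns.
\begin{itemize}
\item If some variable is unset, the status of $R_1$ is $0$ by $(*)$. He has spent no more than the proponent, so the score is at most $0$.
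\item If all variables are set and the status is $0$, the score is at most $-T+2\le0$.
\item If all variables are set and the status is $1$, then $E_{\ell,j}$ has status $1$ for some $\ell\in\varphi_j$. Since $\neg\ell$ is asserted, $\ell$ must be existential. The proponent has therefore bought $e_{\ell,j}$ in addition to the recorded assertions, and the score is at most $(T+1)-T+2-3=0$.
\end{itemize}
Thus $\val(t)\le0$.
\qed
\end{proof}

\end{document}
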